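# THE PRICE OF AVOIDING SPURIOUS MODES IN SUPERSMOOTH DECONVOLUTION BY FILTERS

Claude

*Autonomous unpublished manuscript*

We study filter-type deconvolution of a univariate density under known supersmooth noise. We say that a filter preserves $m$ modes if the mean of the estimator is a density with at most $m$ modes whenever the true density has at most $m$ modes. For each fixed $m$ and every square-integrable density, we find the smallest mean integrated square error of such filters, including the asymptotic constant. Their resolution is worse than the optimal one by a factor of order $\ln\ln n$, and the extremal impulse response is a convolution of $2m-1$ Laplace densities. Under Gaussian noise, filters that preserve every number of modes asymptotically do no better than ignoring the noise. We also show that filters attaining the optimal rate over a Besov ball create, in the worst case, spurious modes whose size is a fixed fraction of their error. The exact constants come from a sharp uncertainty principle for Pólya frequency functions of finite order.

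## 1. INTRODUCTION

When the characteristic function of the noise decays exponentially, a density of finite smoothness can be recovered only at a logarithmic rate (Carroll and Hall, 1988; Fan, 1991). The deconvolution kernels of Stefanski and Carroll (1990) attain this rate, as do several other methods. The choice among them must therefore rest on other criteria.

Hohage, Maréchal, Simar, and Vanhems (2024), hereafter HMSV, compare these methods as *filters* and bring in two such criteria. One is stability, measured by the supremum of the filter. The other is morphology. The impulse response of the spectral cutoff oscillates, whereas their mollification method lets the user prescribe a well-behaved target response and still has the optimal rate. Later work treats spatially varying resolution and circular data (Karamehmedović et al., 2025; Karamehmedović, Maréchal, and Petrov, 2026).

We ask how far good morphology can be combined with accuracy and stability. HMSV discuss morphology informally. We take it to mean that the method does not systematically add modes, a requirement that is classical for direct observations (Silverman, 1981; Chaudhuri and Marron, 2000; Hall, Minnotte, and Zhang, 2004). For noisy observations there are tests for modes and for local monotonicity (Balabdaoui et al., 2010; Schmidt-Hieber, Munk, and Dümbgen, 2013). We know of no earlier result on what mode preservation costs a deconvolution filter.

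Suppose that the noise density satisfies $|\hat\gamma(\xi)|^2\asymp e^{-\kappa|\xi|^a}$. The data then reveal frequencies up to $t_n=(\ln n/\kappa)^{1/a}$, and the usual resolution is $1/t_n$. We prove that the best risk of a filter preserving $m$ modes is asymptotically the squared error of blurring $f$ with $2m-1$ Laplace densities of scale

$$b_n=\frac{2}{\pi}\,\frac{\ln\ln n}{t_n}.$$

This holds at every density $f\in L^2(\mathbb R)$. For instance, if the noise is $N(0,\sigma^2)$ and $f\in H^2(\mathbb R)$, the best risk is

$$(1+o(1))\,\frac{16}{\pi^4}\,(2m-1)^2\sigma^4\|f''\|^2\,\frac{(\ln\ln n)^4}{(\ln n)^2}.$$

The lower bound covers all filters, so no choice of mollifier avoids it. For the upper bound we construct a new mollifier. All results are one-dimensional and asymptotic, and we make no claim about nonlinear or spatially varying estimators.

Section 2 describes the setting, and Section 3 states the uncertainty principle. Section 4 contains the statistical results. Section 5 compares them with what mollification achieves, and Section 6 concludes. The longer proofs are in Appendix A.

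## 2. SETTING AND MODE-PRESERVING FILTERS

### 2.1. The Deconvolution Problem

2.1.1. *Assumptions.* We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The real random variables $X$ and $\varepsilon$ are independent, with unknown density $f\in L^2(\mathbb R)$ and known density $\gamma$, respectively. We write $\|\cdot\|$ for the $L^2$-norm and $\hat h(\xi)=\int e^{-ix\xi}h(x)\,dx$. Throughout, we assume that for some $a,\kappa>0$,

$$C^{-1}e^{-\kappa|\xi|^a}\le|\hat\gamma(\xi)|^2\le Ce^{-\kappa|\xi|^a},\qquad \xi\in\mathbb R. \tag{1}$$

This is condition (13) of HMSV, whose normalization of the Fourier transform only changes $\kappa$.

The sequences $t_n$ and $b_n$ are those of Section 1. We denote by $G_v$ the centered normal density of variance $v$, and by $S_\beta h=\beta^{-1}h(\cdot/\beta)$ the dilation of $h$. The letters $c$ and $C$ stand for positive constants that may change from line to line. The spectral tail and the Besov–Nikolskiĭ norm are

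$$e_h(t)=\int_{|\xi|>t}|\hat h(\xi)|^2\,d\xi,\qquad \|h\|_{B^u_{2,\infty}}^2=\sup_{t>0}\,(1+t)^{2u}e_h(t).$$

2.1.2. *Filters.* A *filter* is a function $\Phi\in L^2(\mathbb R)$ with $\Phi(-\xi)=\overline{\Phi(\xi)}$. Its estimator $f_{\Phi,n}$ and its *response* $\psi$ are defined by

$$\hat f_{\Phi,n}(\xi)=\Phi(\xi)\,\frac1n\sum_{j=1}^ne^{-i\xi Y_j},\qquad \hat\psi=\Phi\hat\gamma .$$

By (1), the response is real, smooth, and square-integrable, and it vanishes at infinity. We have $\mathrm Ef_{\Phi,n}=\psi*f$ and

$$\mathrm E\|f_{\Phi,n}-f\|^2=\|\psi*f-f\|^2+\frac1n\Big(\frac{\|\Phi\|^2}{2\pi}-\|\psi*f\|^2\Big). \tag{2}$$

The quantity $\|\Phi\|_\infty$ is the *instability index* of HMSV.

We call a sequence of filters *stable* if $\|\Phi_n\|^2=O(n)$ or $\|\Phi_n\|_\infty^2=O(n)$. By (2), any sequence whose risk is bounded at a single density is stable. By (1), the responses of a stable sequence satisfy

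$$e_{\psi_n}(\rho t_n)\le n^{1-\rho^a+o(1)}\qquad\text{for each fixed }\rho>1. \tag{3}$$

### 2.2. Mode Preservation

Let $\mathcal U_m$ be the set of real functions with *at most $m$ modes*. Precisely, $F\in\mathcal U_m$ if there are points $-\infty=x_0\le x_1\le\dots\le x_{2m}=\infty$ such that $F$ is nondecreasing on $(x_{j-1},x_j)$ for odd $j$ and nonincreasing there for even $j$. A continuous function that is an almost everywhere limit of members of $\mathcal U_m$ belongs to $\mathcal U_m$, since the breakpoints converge along a subsequence.

**Definition 1.** A filter *preserves $m$ modes* if $\psi*f$ is a probability density in $\mathcal U_m$ for every probability density $f\in\mathcal U_m\cap L^2(\mathbb R)$. The set of these filters is $\mathcal F_m$, and $\mathcal F_\infty=\bigcap_m\mathcal F_m$.

2.2.1. *Background on Total Positivity.* A function $\psi$ is a *Pólya frequency function of order $k$*, or $\mathrm{PF}_k$, if $\det[\psi(x_i-y_l)]_{i,l\le j}\ge0$ whenever $j\le k$, $x_1<\dots<x_j$, and $y_1<\dots<y_j$. It is $\mathrm{PF}_\infty$ if this holds for all $k$. We use the following facts from Schoenberg (1951) and Karlin (1968, Chaps. 5 and 7).

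- **(T1)** Measurable $\mathrm{PF}_2$ functions are log-concave. The class $\mathrm{PF}_k$ is closed under translations, dilations, pointwise limits, and convolution of densities. Normal and Laplace densities are $\mathrm{PF}_\infty$.
- **(T2)** Let $\psi$ be a $\mathrm{PF}_k$ density, and let $s$ be bounded and piecewise continuous with at most $k-1$ sign changes. Then $\psi*s$ has no more sign changes than $s$. If it has equally many, the signs occur in the same order. If $s$ is continuous and not identically zero, then $G_v*s$ has at most $k-1$ real zeros.
- **(T3)** A $\mathrm{PF}_\infty$ density satisfies $|\hat\psi(\xi)|^2=e^{-v\xi^2}\prod_j(1+\delta_j^2\xi^2)^{-1}$, where $v\ge0$ and the $\delta_j$ are real with $\sum_j\delta_j^2<\infty$.

2.2.2. *Characterization.* The next statement is a variant of the classical variation-diminishing theorems. For $m=1$ and probability densities $\psi$, it is due to Ibragimov (1956).

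**PROPOSITION 2.** *Let $\psi\in L^2(\mathbb R)$ be real, continuous, not identically zero, and vanishing at infinity.*

1. *If $\psi$ is a $\mathrm{PF}_{2m}$ density, then $\psi*f\in\mathcal U_m$ for every density $f\in\mathcal U_m$.*
2. *If $\psi*f\in\mathcal U_m$ for every bounded, compactly supported density $f\in\mathcal U_m$, then $\psi$ or $-\psi$ is $\mathrm{PF}_{2m}$.*

*Consequently, a filter belongs to $\mathcal F_m$ if and only if its response is a $\mathrm{PF}_{2m}$ density.*

## 3. AN UNCERTAINTY PRINCIPLE

By (3), the responses of a stable sequence are almost band-limited. We need to know how concentrated an almost band-limited $\mathrm{PF}_k$ density can be. Fix $k\ge2$, and put

$$r=k-1,\qquad w(\xi)=1-(1+\xi^2)^{-r}.$$

Since $w$ is increasing and concave as a function of $\xi^2$,

$$w(\xi)\le w(\theta\xi)\le\theta^2w(\xi)\qquad\text{for }\theta\ge1. \tag{4}$$

**PROPOSITION 3** (Obstruction). *Let $\psi_n$ be $\mathrm{PF}_k$ densities converging weakly to a probability measure $\mu$. Suppose that $e_{\psi_n}(T_n)\le e^{-L_n}$, where $T_n>0$, $L_n\to\infty$, and $\limsup T_n/\ln L_n\le 2/(\pi b)$ for some $b>0$. Then*

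$$|\hat\mu(\xi)|\le(1+b^2\xi^2)^{-r},\qquad\xi\in\mathbb R .$$

**PROPOSITION 4** (A nearly extremal mollifier). *For every $\epsilon>0$ there is an even $\mathrm{PF}_k$ density $\varphi$ such that, for all $\xi$,*

$$0<\hat\varphi(\xi)\le C\exp\big(-c\,e^{\pi|\xi|/2}\big),\qquad 1-\hat\varphi(\xi)\le(1+\epsilon)\,w(\xi). \tag{5}$$

*For suitable $0<\lambda_1<\dots<\lambda_k<1$ and small $v,\eta,\delta>0$, it is given by*

$$\hat\varphi(\xi)=\frac{e^{-v\xi^2/2}}{\prod_{l=1}^{r}(1+\xi^2/\lambda_l^2)}\Big(1-\eta+\frac{\eta}{1+\xi^2/\lambda_k^2}\Big)\,e^{-\delta(\cosh(\pi\xi/2)-1)}. \tag{6}$$

For a single function, the two propositions give the following result.

**THEOREM 5.** *Let $k\ge2$. Every $\mathrm{PF}_k$ density $\psi$ with variance $\sigma^2$ satisfies*

$$\limsup_{t\to\infty}\frac1t\ln\ln\frac1{e_\psi(t)}\le\frac{\pi}{\sqrt{8(k-1)}}\;\sigma .$$

*For each $k$, the constant is best possible.*

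**Proof.** If the left-hand side exceeds $\pi b/2$, then Proposition 3 applies to the constant sequence $\psi_n=\psi$. Expanding its conclusion at $\xi=0$ gives $\sigma^2\ge2rb^2$, which proves the inequality. For the density in Proposition 4, the left-hand side is at least $\pi/2$, while $\sigma^2\le2r(1+\epsilon)$. □

It is classical that an exponentially decaying function cannot have a Fourier transform that decays faster than doubly exponentially. See Hirschman (1950), and Neyt (2026) for the sharp threshold $\pi/2$. The last factor in (6) is the standard example in that theory, but its inverse transform changes sign. The new points in Theorem 5 are the dependence on $k$ and the sharpness within $\mathrm{PF}_k$.

## 4. CONVERGENCE ANALYSIS

For $1\le m\le\infty$, we consider the best risk of a mode-preserving filter, and its best squared bias at a prescribed instability index:

$$\mathcal R_{n,m}(f)=\inf_{\Phi\in\mathcal F_m}\mathrm E\|f_{\Phi,n}-f\|^2,\qquad \mathcal B_{n,m}(f)=\inf_{\Phi\in\mathcal F_m,\ \|\Phi\|_\infty\le\sqrt n}\|\psi*f-f\|^2 .$$

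In both infima the filter may depend on $f$. The filters used for the upper bounds do not.

### 4.1. Preserving Finitely Many Modes

Let $\ell_{r,b}$ be the $r$-fold convolution of the Laplace density $e^{-|x|/b}/(2b)$, so that $\hat\ell_{r,b}(\xi)=(1+b^2\xi^2)^{-r}$.

**THEOREM 6** (Exact risk). *Assume (1), and fix an integer $m\ge1$. For every density $f\in L^2(\mathbb R)$, both $\mathcal R_{n,m}(f)$ and $\mathcal B_{n,m}(f)$ are equal to*

$$(1+o(1))\,\|f-\ell_{2m-1,b_n}*f\|^2\qquad\text{as }n\to\infty .$$

**Proof.** Take $k=2m$ in Section 3, and set

$$\Delta_n=\|f-\ell_{r,b_n}*f\|^2=\frac1{2\pi}\int w(b_n\xi)^2|\hat f(\xi)|^2\,d\xi.$$

Then $\Delta_n\to0$, and $\Delta_n\ge cb_n^4$ for large $n$.

*Upper bound.* Take $\varphi$ from Proposition 4, and let $\Phi_n(\xi)=\hat\varphi((1+\epsilon)b_n\xi)/\hat\gamma(\xi)$. With $L=\ln n$ and $y=|\xi|/t_n$, (1) and (5) give

$$|\Phi_n(\xi)|^2\le C\exp\big(Ly^a-cL^{(1+\epsilon)y}\big).$$

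Fix $y_0$ with $1/(1+\epsilon)<y_0<1$. For $y\le y_0$, the bound is at most $Cn^{y_0^a}$. For $y\ge y_0$, we have $(1+\epsilon)y\ge1+c'y$ with $c'=1+\epsilon-1/y_0>0$. On that range the exponent is therefore at most $-Ly^a$ for large $n$. Hence

$$\|\Phi_n\|^2+\|\Phi_n\|_\infty^2=O(n^{1-c}).$$

By Proposition 2, $\Phi_n\in\mathcal F_m$. Its variance term in (2) is $o(\Delta_n)$. By (4) and (5), its squared bias is at most $(1+\epsilon)^6\Delta_n$. Finally, $\epsilon$ is arbitrary.

*Lower bound.* Filters that nearly attain either infimum form a stable sequence. Since $|1-\hat\psi_n|\ge1-|\hat\psi_n|\ge0$, it suffices to prove that every stable sequence in $\mathcal F_m$ satisfies

$$\liminf_{n\to\infty}\ \inf_{\xi\ne0}\frac{1-|\hat\psi_n(\xi)|}{w(b_n\xi)}\ge1. \tag{7}$$

We show that every subsequence has a further subsequence along which (7) holds.

Let $\sigma_n^2$ be the variance of $\psi_n$, and let $\chi_n$ be $\psi_n$ standardized to mean zero and variance one. Standardized log-concave densities are unimodal, and their heights and third absolute moments are uniformly bounded (Lovász and Vempala, 2007). Thus, uniformly in $n$,

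$$|\hat\chi_n(\xi)|\le C/|\xi|,\qquad |\hat\chi_n(\xi)|=1-\xi^2/2+O(|\xi|^3). \tag{8}$$

Pass to a subsequence along which $\chi_n$ converges weakly to a probability measure $\mu$, and $\theta_n=b_n/\sigma_n$ converges to some $\theta\in[0,\infty]$.

The function $\hat\mu$ also satisfies (8). In particular $|\hat\mu|$ is not periodic, so $|\hat\mu|<1$ away from zero. Using (8) near zero and infinity, and locally uniform convergence in between, we find that $(1-|\hat\chi_n|)/(1-|\hat\mu|)\to1$ uniformly on $\mathbb R\setminus\{0\}$. It remains to show that

$$1-|\hat\mu(\xi)|\ge(1-o(1))\,w(\theta_n\xi)\qquad\text{uniformly in }\xi. \tag{9}$$

Suppose first that $\theta=0$, and fix a large $A$. For $|\xi|\ge A$, the left-hand side of (9) is at least $1-C/A$. For $|\xi|\le A$, it is at least $c_A\xi^2\ge r\theta_n^2\xi^2\ge w(\theta_n\xi)$ once $n$ is large. This proves (9).

Suppose next that $\theta>0$, so that $\sigma_n\to0$. Given $0<b<\theta$, choose $\rho>1$ with $\rho b\le\theta$, and put $T_n=\rho\sigma_nt_n$. By (3), for large $n$,

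$$e_{\chi_n}(T_n)=\sigma_ne_{\psi_n}(\rho t_n)\le e^{-L_n},\qquad L_n=\tfrac12(\rho^a-1)\ln n .$$

Moreover, $T_n/\ln L_n\to2\rho/(\pi\theta)\le2/(\pi b)$. Proposition 3 gives $1-|\hat\mu(\xi)|\ge w(b\xi)$ for every $b<\theta$. By (8), $\theta$ must be finite. Letting $b\uparrow\theta$ and using (4), we obtain (9). □

The Besov–Nikolskiĭ spaces remain the largest sets on which a given rate holds, as in HMSV. The rates are now slower, and they saturate at $u=2$.

**COROLLARY 7** (Rates and saturation). *Under the assumptions of Theorem 6, let $0<u<2$.*

1. *$\mathcal R_{n,m}(f)=O(b_n^{2u})$ if and only if $f\in B^u_{2,\infty}(\mathbb R)$.*
2. *If $e_f(t)\asymp t^{-2u}$ as $t\to\infty$, then $\mathcal R_{n,m}(f)\asymp b_n^{2u}$.*
3. *If $f\in H^2(\mathbb R)$, then $\mathcal R_{n,m}(f)=(1+o(1))(2m-1)^2b_n^4\|f''\|^2$.*

**Proof.** Since $w(\xi)\asymp\min(1,\xi^2)$, Fubini's theorem gives

$$\Delta_n\asymp4b_n^4\int_0^{1/b_n}t^3e_f(t)\,dt\ge e_f(1/b_n).$$

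Together with $b_{n+1}/b_n\to1$, this proves the first two statements. The third follows by dominated convergence, because $w(b\xi)/b^2$ increases to $r\xi^2$ as $b\downarrow0$. □

### 4.2. Preserving Every Number of Modes

For $0<a\le2$, put

$$c_a=\sup_{\rho>1}\frac{\rho^a-1}{\rho^2},\qquad v_n=\frac{c_a\ln n}{t_n^2}.$$

Thus $c_1=1/4$, and $v_n=\kappa$ when $a=2$.

**THEOREM 8.** *Assume (1). If $a>2$, then $\mathcal F_\infty$ is empty. If $a\le2$, then for every density $f\in L^2(\mathbb R)$, both $\mathcal R_{n,\infty}(f)$ and $\mathcal B_{n,\infty}(f)$ are equal to*

$$(1+o(1))\,\|f-G_{v_n}*f\|^2 .$$

*In particular, $\mathcal R_{n,\infty}(f)\to\|f-\gamma*f\|^2$ for centered Gaussian noise.*

**Proof.** By Proposition 2 and (T3), the response of a filter in $\mathcal F_\infty$ satisfies $|\hat\psi(\xi)|^2=e^{-q(\xi^2)}$. Here $q$ is increasing and concave, with $q(0)=0$ and $q'(0)<\infty$. For $a>2$, this is incompatible with $\hat\psi/\hat\gamma\in L^2$.

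Let $a\le2$ and $0<\epsilon<1$, and consider a stable sequence in $\mathcal F_\infty$. Choose $\rho>1$ with $(\rho^a-1)/\rho^2>(1-\epsilon)c_a$. By monotonicity and (3),

$$|\hat\psi_n(\rho t_n+1)|^2\le e_{\psi_n}(\rho t_n)\le n^{1-\rho^a+o(1)}.$$

By concavity, $q_n(\xi^2)\ge(1-\epsilon)v_n\xi^2$ for $|\xi|\le\rho t_n+1$ and large $n$. Outside this range, $\hat\psi_n\to0$ uniformly. Hence $1-|\hat\psi_n|\ge(1-\epsilon)(1-\hat G_{v_n})$ everywhere for large $n$, which gives the lower bound.

For the upper bound, take the response $G_{(1+\epsilon)v_n}$. Its squared bias is at most $(1+\epsilon)^2\|f-G_{v_n}*f\|^2$. With $y=|\xi|/t_n$, its filter satisfies

$$|\Phi_n(\xi)|^2\le Cn^{y^a-(1+\epsilon)c_ay^2}.$$

Since $y^a-c_ay^2\le1$ for all $y\ge0$, we have $\sup_y\{y^a-(1+\epsilon/2)c_ay^2\}<1$. Thus $\|\Phi_n\|^2+\|\Phi_n\|_\infty^2=O(n^{1-c})$. The variance is negligible, because $\|f-G_{v_n}*f\|^2\ge cv_n^2$. □

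### 4.3. Spurious Modes of Rate-Optimal Filters

Definition 1 asks for exact preservation, so one might hope that a rate-optimal filter could violate it only by negligible ripples. In the worst case over a Besov ball, this is not so. Let $\operatorname{dist}$ denote $L^2$-distance, and let $\mathcal D$ be the set of densities with $\|f\|_{B^u_{2,\infty}}\le M$, for fixed $u,M>0$.

**THEOREM 9.** *Assume (1). Suppose that the filters $\Phi_n$ satisfy $\sup_{f\in\mathcal D}\mathrm E\|f_{\Phi_n,n}-f\|^2=O(t_n^{-2u})$. Then, for every integer $m\ge1$,*

$$\liminf_{n\to\infty}\ t_n^{u}\sup_{f\in\mathcal D\cap\,\mathcal U_m}\operatorname{dist}\big(\mathrm Ef_{\Phi_n,n},\,\mathcal U_m\big)>0 .$$

**Proof.** Let $d_n$ be the quantity under the lower limit. Fix a smooth, even, unimodal density $\zeta$ that has compact support and is constant near zero. For a strictly positive Schwartz density $q$ and $0<\beta\le1$, consider

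$$f=\alpha S_\beta q+(1-\alpha)S_R\zeta,\qquad \alpha=c_q\beta^{u+1/2}.$$

The Besov norm of $S_\beta q$ is at most $\beta^{-u-1/2}$ times that of $q$, and the Besov norm of $S_R\zeta$ tends to zero as $R\to\infty$. Hence $f\in\mathcal D$ for a small constant $c_q>0$ and all large $R$. If $q\in\mathcal U_m$, then $f\in\mathcal U_m$ as soon as the plateau of $S_R\zeta$ contains the finite breakpoints of $S_\beta q$. For fixed $n$, both $\|S_R\zeta\|$ and $\|\psi_n*S_R\zeta\|$ tend to zero as $R\to\infty$, the latter by dominated convergence in the Fourier domain.

Take $\beta=A/t_n$, write $\tilde\psi_n=S_{1/\beta}\psi_n$, and let $R\to\infty$. Rescaling gives, for large $n$,

$$c_qA^u\|\tilde\psi_n*q-q\|\le C,\qquad c_qA^u\operatorname{dist}(\tilde\psi_n*q,\mathcal U_m)\le d_n\quad\text{if }q\in\mathcal U_m, \tag{10}$$

where $C$ does not depend on $A$. Fix $A$ so large that $\chi_n=\tilde\psi_n*G_1$ satisfies $\|\chi_n-G_1\|\le\|G_1\|/2$.

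Suppose that $d_n\to0$ along a subsequence. Along a further subsequence, $\chi_n$ converges weakly in $L^2$ to some $\chi\ne0$. By (3), $\hat\chi$ vanishes outside $[-2A,2A]$, so $\chi$ is continuous and vanishes at infinity.

Let $p\in\mathcal U_m$ be a bounded, compactly supported density. Applying (10) to $q=G_1*p$ gives $\operatorname{dist}(\chi_n*p,\mathcal U_m)\to0$. Also $\chi_n*p\to\chi*p$ pointwise, so $\chi*p\in\mathcal U_m$. By Proposition 2, $\chi$ or $-\chi$ is log-concave, and so it decays exponentially. Then $\hat\chi$ is analytic and compactly supported, which contradicts $\chi\neq0$. □

## 5. COMPARISONS

### 5.1. Mollification Versus Spectral Cutoff

The mollification filter of HMSV is

$$\Phi^{\mathrm{MO}}_\beta(\xi)=\frac{\overline{\hat\gamma(\xi)}\,\hat\phi(\beta\xi)}{|\hat\gamma(\xi)|^2+(1-\hat\phi(\beta\xi))^2}.$$

Under their Assumption 8, $\hat\phi$ is even, square-integrable, and strictly decreasing on $[0,\infty)$, with $1-\hat\phi(t)\asymp t^s$ on $[0,1]$. The target response $S_\beta\phi$ may be Gaussian. The actual response $\psi_\beta$, however, approaches that of the spectral cutoff.

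**PROPOSITION 10.** *Under (1) and these assumptions on $\phi$, let $\tau=(2s\ln(1/\beta)/\kappa)^{1/a}$. Then $\tau^{-1}\psi_\beta(x/\tau)\to\sin x/(\pi x)$ uniformly in $x$ as $\beta\downarrow0$.*

**Proof.** For fixed $y\ne0$, we have $|\hat\gamma(\tau y)|^2\asymp\beta^{2s|y|^a}$ and $(1-\hat\phi(\beta\tau y))^2=\beta^{2s+o(1)}$. Thus $\hat\psi_\beta(\tau y)$ tends to $1$ for $|y|<1$ and to $0$ for $|y|>1$. Moreover, $0\le\hat\psi_\beta\le1$. For $|y|\ge1$ and small $\beta$, the monotonicity of $\hat\phi$ gives

$$\hat\psi_\beta(\tau y)\le C\beta^{2s(|y|^a-1)}\le Ce^{1-|y|^a}.$$

Dominated convergence in the inversion formula completes the proof. □

**Remark 11.** For $s>1/2$, we have $\|\Phi_\beta^{\mathrm{MO}}\|^2=\beta^{-2s+o(1)}$. The lower bound follows from the limit just proved. The upper bound follows by using $|\Phi_\beta^{\mathrm{MO}}|\le1/|\hat\gamma|$ on $[-1,1]$, and $|\Phi_\beta^{\mathrm{MO}}(\xi)|\le\hat\phi(\beta\xi)/(1-\hat\phi(\beta\xi))$ elsewhere. The choice $\beta=1/n$ printed in Theorem 19 of HMSV should therefore be replaced by $\beta=n^{-\nu}$ with $0<\nu<1/(2s)$. With this choice, their bias bound gives the stated rate $t_n^{-2u}$, and Theorem 9 applies.

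### 5.2. A Good Response Versus Mode Preservation

A response can be free of side lobes at no cost in rate when $u<2$. The density proportional to $\int_{|x|}^\infty t(\sin t/t)^8\,dt$ is even and unimodal, has finite variance, and has spectrum in $[-8,8]$. Used as a response after dilation by $16/t_n$, it gives a polynomially small variance and a squared bias $O(t_n^{-2u})$ on $B^u_{2,\infty}$. By Theorem 9, it nevertheless turns some unimodal densities into multimodal ones.

Table 1 collects the rates. The lower bound in its first row follows from (3), since $\sqrt{2\pi}\,\|\psi*f-f\|\ge e_f(2t_n)^{1/2}-e_\psi(2t_n)^{1/2}$. The last row follows from Theorem 8 by the computation in Corollary 7.

**Table 1.** Best risk of a filter under (1) when $e_f(t)\asymp t^{-2u}$ and $0<u<2$

| Requirement on the filter | Order of the risk |
|---|---|
| None | $(\ln n)^{-2u/a}$ |
| Response is a unimodal density | $(\ln n)^{-2u/a}$ |
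| Preserves $m$ modes, $m$ fixed | $(\ln\ln n)^{2u}(\ln n)^{-2u/a}$ |
| Preserves every number of modes ($a\le2$) | $(\ln n)^{u-2u/a}$ |

The simulations of HMSV use a Beta$(3,2)$ density and Cauchy noise, for which $u=3/2$ and $a=1$. The three rates are then $(\ln n)^{-3}$, $(\ln\ln n/\ln n)^3$, and $(\ln n)^{-3/2}$.

## 6. CONCLUSION

Under supersmooth noise on the line, no sequence of filters is both rate optimal over a Besov ball and mode preserving. Preserving a fixed number of modes costs a factor of order $\ln\ln n$ in resolution. Deconvolution kernels built from the mollifier (6) come arbitrarily close to the best constant. The same tradeoff governs the bias at a given instability index. We have not treated numbers of modes that grow with $n$, nor nonlinear estimators such as constrained mollification.

## APPENDIX A. Proofs of Propositions 2, 3, and 4

**Proof of Proposition 2.** *Part 1.* A continuous, piecewise $C^1$ function lies in $\mathcal U_m$ exactly when its derivative has at most $2m-2$ sign changes, or has $2m-1$ and is positive first. By truncation and interpolation, $f$ is an $L^1$-limit of compactly supported, continuous, piecewise linear functions $f_j\in\mathcal U_m$. Applying (T2) to $f_j'$ gives $\psi*f_j\in\mathcal U_m$, and $\psi*f_j\to\psi*f$ uniformly.

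*Part 2.* Put $k=2m$. For $y_1<\dots<y_k$ and $c\in\mathbb R^k\setminus\{0\}$, let $s=\sum_lc_l\psi(\cdot-y_l)$. Taking Fourier transforms shows that $s\not\equiv0$.

We claim that $s$ has at most $k-1$ sign changes. We may assume that the first nonzero $c_l$ is positive. For $K>\sum_l|c_l|$ and large $R$, the step function

$$f_R=K\,\mathbb 1_{[-R,R]}+\sum_lc_l\,\mathbb 1_{[y_l,R]}$$

is nonnegative and lies in $\mathcal U_m$. Hence $(\psi*f_R)'$ has at most $k-1$ sign changes. It converges pointwise to $s$ as $R\to\infty$, which proves the claim.

By (T2), $G_v*s$ has at most $k-1$ zeros. Since $c$ was arbitrary, $\det[(G_v*\psi)(x_i-y_l)]_{i,l\le k}$ never vanishes on the connected set of increasing $x$ and $y$. For $x_i=iR+t$ and $y_i=iR$, it tends to $(G_v*\psi)(t)^k$ as $R\to\infty$. Since $k$ is even, this limit is positive for some $t$. The determinant is therefore always positive. Letting $v\downarrow0$, we see that all minors of $\psi$ of order $k$ are nonnegative.

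Taking $x_i=iR+t_i$ and $y_i=iR$ gives $\psi(t_1)\cdots\psi(t_k)\ge0$ for all $t_1,\dots,t_k$. So $\psi$ has constant sign, and we may assume that $\psi\ge0$. For a minor of lower order, append pairs $(x_i,y_i)=(iR+t,iR)$ with $\psi(t)>0$, and let $R\to\infty$. This shows that it is nonnegative as well.

Finally, if $\Phi\in\mathcal F_m$, then $\psi*f$ is a density for the densities $f$ in Part 2. This fixes the sign of $\psi$ and gives $\int\psi=1$. □

From now on, $D$ denotes differentiation. For a smooth function $h$, put $W_0(h)=1$ and

$$M_j(h)=[D^{i+l}h]_{0\le i,l<j},\qquad W_j(h)=(-1)^{j(j-1)/2}\det M_j(h).$$

Then $W_j(h)(x-y)=\det[\partial_x^i\partial_y^lh(x-y)]_{0\le i,l<j}$. The first lemma collects standard facts (Karlin, 1968, Chaps. 2 and 3).

**LEMMA A.1.**

1. *If $W_1(h),\dots,W_k(h)>0$ on $\mathbb R$, then $h$ is $\mathrm{PF}_k$, and*
$$\omega_j:=-(\ln W_j)''=W_{j-1}W_{j+1}/W_j^2>0,\qquad1\le j<k. \tag{A.1}$$
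2. *If the probability measure $\mu$ is a weak limit of $\mathrm{PF}_k$ densities and $v>0$, then $W_j(\mu*G_v)>0$ on $\mathbb R$ for $j\le k$.*

**Proof.** 1. The identity in (A.1) is Sylvester's determinant identity. The Wronskian criterion states that if all initial Wronskians of $u_1,\dots,u_j$ are positive on $\mathbb R$, then $\det[u_l(x_i)]>0$ for increasing $x_i$. Apply it first to the functions $x\mapsto\partial_y^lh(x-y)$, and then to the functions $y\mapsto h(x_i-y)$.

2. Write $\mu*G_v=G*h_0*G$, where $G=G_{v/3}$ and $h_0=\mu*G$. The function $h_0$ is positive, continuous, and $\mathrm{PF}_k$, and it vanishes at infinity. By the Cauchy–Binet formula, $W_j(\mu*G_v)(x-y)$ is the integral of

$$\det[\partial_x^iG(x-s_p)]\ \det[h_0(s_p-t_q)]\ \det[\partial_y^lG(t_q-y)]$$

over $s_1<\dots<s_j$ and $t_1<\dots<t_j$. The outer factors are positive multiples of Vandermonde determinants. The middle factor is continuous and nonnegative, and it is positive when $s=t$ and the points are far apart. □

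The next lemma bounds the Fourier transform in terms of the decay rates of $W_r$, where $r=k-1$ as before. Its differential identities are the familiar ones relating orthogonal polynomials to the Toda lattice (see Moser, 1975), with a change of sign.

**LEMMA A.2.** *Let $h$ be a smooth density with integrable derivatives and $W_1(h),\dots,W_k(h)>0$. Suppose that $\Omega_j=\int\omega_j<\infty$ for $1\le j\le r$. Then*

$$|\hat h(\xi)|\le\big(1+(2r/\Omega_r)^2\xi^2\big)^{-r}.$$

**Proof.** *Step 1: Orthogonal polynomials.* For $x\in\mathbb R$, define a bilinear form on real polynomials in $z$ by $\langle p,q\rangle_x=p(D)q(D)h(x)$. Its Gram matrices $M_j(h)(x)$, $j\le k$, are nonsingular. Hence there are monic orthogonal polynomials $P_j(z;x)$ of degrees $j=0,\dots,r$, depending smoothly on $x$, with

$$N_j:=\langle P_j,P_j\rangle_x=(-1)^jW_{j+1}/W_j .$$

For fixed $p$ and $q$, we have $\partial_x\langle p,q\rangle_x=\langle zp,q\rangle_x$. Differentiating the relations $\langle P_j,z^i\rangle_x=0$ for $i<j$, we find that $\langle\partial_xP_j,z^i\rangle_x$ equals $0$ for $i<j-1$ and $-N_j$ for $i=j-1$. Since $\partial_xP_j$ has degree less than $j$ and $-N_j/N_{j-1}=\omega_j$, it follows that

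$$\partial_xP_j=\omega_jP_{j-1},\qquad1\le j\le r. \tag{A.2}$$

Similarly, $N_j'=\langle zP_j,P_j\rangle_x$. The three-term recurrence therefore reads

$$P_{j+1}=(z-\alpha_j)P_j+\omega_jP_{j-1},\qquad\alpha_j=\big(\ln(W_{j+1}/W_j)\big)',\qquad0\le j<r, \tag{A.3}$$

where the last term is absent for $j=0$.

*Step 2: Limits at infinity.* Since the $\omega_j$ are integrable, $\alpha_j$ has finite limits $\alpha_j^\pm$ at $\pm\infty$. By (A.2) and induction, $P_j$ has limits $P_j^\pm$ as well. Taking limits in (A.3) along sequences on which $\sum_j\omega_j\to0$, we obtain

$$P_r^\pm(z)=\prod_{j<r}(z-\alpha_j^\pm).$$

We have $\alpha_0^+<0<\alpha_0^-$, because $h$ is a log-concave density. For $1\le j<r$, we have $(\ln\omega_j)'=\alpha_j-\alpha_{j-1}$, so the integrability of $\omega_j$ forces $\alpha_j^+\le\alpha_{j-1}^+$ and $\alpha_j^-\ge\alpha_{j-1}^-$. Together with telescoping, this gives

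$$\alpha_j^+<0<\alpha_j^-,\qquad\sum_{j<r}\big(|\alpha_j^+|+|\alpha_j^-|\big)=\Omega_r. \tag{A.4}$$

*Step 3: Positivity.* Fix $x$, and expand $P_j(\cdot\,;y)=\sum_{i\le j}c_{j,i}(y)P_i(\cdot\,;x)$. Then $c_{j,j}=1$. By (A.2), $c_{j,i}(y)=\int_x^y\omega_jc_{j-1,i}$ for $i<j$. By induction, $c_{j,i}(y)\ge0$ for $y>x$, and $(-1)^{j-i}c_{j,i}(y)\ge0$ for $y<x$. Since $N_i$ has sign $(-1)^i$,

$$(-1)^r\langle P_r^+,P_r^-\rangle_x=(-1)^r\sum_{i\le r}c_{r,i}(+\infty)\,c_{r,i}(-\infty)\,N_i(x)\ge0 .$$

By (A.4), $P_r^+(0)P_r^-(0)$ also has sign $(-1)^r$. Hence the function

$$\prod_{j<r}(1-D/\alpha_j^+)(1-D/\alpha_j^-)\,h$$

is nonnegative. Its integral is one, so its Fourier transform is bounded by one. That is,

$$|\hat h(\xi)|\le\prod_{j<r}\prod_\pm\big(1+\xi^2/|\alpha_j^\pm|^2\big)^{-1/2}.$$

The function $t\mapsto\ln(1+\xi^2/t^2)$ is convex on $(0,\infty)$. Jensen's inequality and (A.4) give the result. □

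**Proof of Proposition 3.** Fix $v>0$, and put $h_n=\psi_n*G_v$ and $h=\mu*G_v$. By Fourier inversion, these functions are entire and $h_n\to h$ locally uniformly in $\mathbb C$. Each derivative of $h_n$ is bounded on the strip $|\operatorname{Im}z|\le1$, uniformly in $n$. Fix $1\le j\le r$. By Lemma A.1, $W_j(h_n)$ and $W_j(h)$ are positive and log-concave on $\mathbb R$.

Let $B_n$ be the function with Fourier transform $\hat h_n\mathbb 1_{[-T_n,T_n]}$. By the Cauchy–Schwarz inequality, each derivative of $h_n-B_n$ is $O(e^{-L_n/2})$ on the strip. So $F_n=W_j(B_n)$ is entire of exponential type at most $jT_n$, is bounded on $\mathbb R$, and satisfies

$$F_n=W_j(h_n)+O(e^{-L_n/2})\qquad\text{on }|\operatorname{Im}z|\le1. \tag{A.5}$$

Choose $x_0\in\mathbb R$ with $W_j(h)(x_0+i)\neq0$. Then $\ln|F_n(x_0+i)|$ converges to a finite limit. The Poisson inequality for functions of exponential type that are bounded on $\mathbb R$ (Koosis, 1988, Sect. III.G) gives

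$$\ln|F_n(x_0+i)|\le jT_n+\frac1\pi\int\frac{\ln|F_n(x)|}{1+(x-x_0)^2}\,dx. \tag{A.6}$$

The function $W_j(h)$ vanishes at infinity. Hence the numbers $s_\pm=\mp(\ln W_j(h))'(\pm R)$ are positive for large $R$. Fix such an $R$, and fix $\epsilon\in(0,1)$. The concave function $\ln W_j(h_n)$ lies below its tangents at $\pm R$, and these converge to the tangents of $\ln W_j(h)$. With (A.5), we obtain, for large $n$,

$$\ln|F_n(x)|\le C-\min\{(1-\epsilon)s_\pm|x|,\ L_n/2\}\qquad\text{for }\pm x\ge0 .$$

Inserting this in (A.6) gives

$$\frac{1-\epsilon}{\pi}(s_++s_-)\ln L_n\le jT_n+O(1).$$

Let $n\to\infty$, then $\epsilon\downarrow0$, and then $R\to\infty$. We find that $\Omega_j\le2j/b$ for the function $h$ and all $j\le r$. Lemma A.2 now yields $|\hat\mu(\xi)|e^{-v\xi^2/2}\le(1+b^2\xi^2)^{-r}$, and we let $v\downarrow0$. □

The last proof perturbs a totally positive function, and controls its determinants separately on a compact set and in the tails. Katkova and Ostrovskii (1990) and Katkova (2005) use this strategy for Pólya frequency sequences. Here the unperturbed function has only $k-1$ exponential terms in each tail, so its $k$th determinant is too small there to survive a general perturbation. The parameter $\eta$ supplies a $k$th term of the correct sign while barely changing the variance.

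**Proof of Proposition 4.** Fix $v>0$ and $0<\lambda_1<\dots<\lambda_k<\lambda_{k+1}:=1$. For $\eta,\delta\in[0,1]$, let $\varphi_{\eta,\delta}$ be the even Schwartz function defined by (6). Its integral is one. Each $W_j(\varphi_{\eta,\delta})$ is even, so we only consider $x\ge0$. By (T1) and Lemma A.1, $W_j(\varphi_{0,0})>0$ for all $j$.

*Step 1: Tails.* On the strip $|\operatorname{Im}\xi|\le1$, we have $\operatorname{Re}\cosh(\pi\xi/2)\ge0$, so the last factor in (6) is bounded by $e$ in modulus. Move the contour in the inversion formula to $\operatorname{Im}\xi=1$. For each $i\ge0$, uniformly in $\eta$ and $\delta$, this gives

$$D^i\varphi_{\eta,\delta}(x)=\sum_{l=1}^kc_l(-\lambda_l)^ie^{-\lambda_lx}+O(e^{-x}). \tag{A.7}$$

The coefficients $c_l$ come from the simple poles of (6), and they are real and continuous in $(\eta,\delta)$. For $l\le r$ they never vanish. The coefficient $c_k$ is $\eta$ times a nonzero number whose sign is that of $\prod_{l\le r}(1-\lambda_k^2/\lambda_l^2)$, namely $(-1)^r$.

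For $j\le k$, let $V_j=[(-\lambda_l)^i]_{0\le i<j,\,1\le l\le j}$, which is nonsingular. By (A.7),

$$M_j(\varphi_{\eta,\delta})(x)=V_j\Big(\operatorname{diag}(c_le^{-\lambda_lx})_{l\le j}+O(e^{-\lambda_{j+1}x})\Big)V_j^{\mathsf T}. \tag{A.8}$$

Consider a parameter value at which $c_1\cdots c_j\ne0$ and $W_j>0$ on $\mathbb R$. By (A.8), there is a half-line $[x_1,\infty)$ on which $W_j$ has no zero for any nearby parameter. On $[0,x_1]$, positivity persists by continuity. Thus $W_j>0$ on $\mathbb R$ for all nearby parameters. In particular, $W_1,\dots,W_r$ are positive for $\varphi_{\eta,0}$ when $\eta$ is small.

*Step 2: The last determinant.* Put $p(z)=\prod_{l\le r}(z+\lambda_l)$, and define

$$Q(h)=(-1)^rp(D)^2h,\qquad Z(h)=\big(D^ip(D)h\big)_{0\le i<r}.$$

In the Gram matrix $M_k$, replace the basis vector $z^r$ by $p$ and take a Schur complement. For $h=\varphi_{\eta,0}$ and large $x$, uniformly in $\eta$, this gives

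$$\frac{W_k(h)}{W_r(h)}=Q(h)-(-1)^rZ(h)^{\mathsf T}M_r(h)^{-1}Z(h)\ge Q(h)-Ce^{\lambda_rx}|Z(h)|^2, \tag{A.9}$$

where we used (A.8) to bound $M_r^{-1}$. We claim that both $h=\varphi_{0,0}$ and $h=\varphi_{1,0}$ satisfy

$$Q(h)>0\ \text{ for large }x,\qquad e^{\lambda_rx}|Z(h)|^2=o(Q(h))\ \text{ as }x\to\infty. \tag{A.10}$$

For $\varphi_{1,0}$, (A.7) gives $Q=(1+o(1))|c_k|\,p(-\lambda_k)^2e^{-\lambda_kx}$ and $|Z|=O(e^{-\lambda_kx})$. This proves (A.10), since $\lambda_r<\lambda_k$.

For $\varphi_{0,0}$, the Fourier transform of $p(D)\varphi_{0,0}$ is $e^{-v\xi^2/2}\prod_{l\le r}\lambda_l^2/(\lambda_l-i\xi)$. Hence

$$p(D)\varphi_{0,0}(x)=\lambda_1\cdots\lambda_r\;\mathrm E\,G_v(x+U),$$

where $U\ge0$ is a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_r$. Now $(-1)^rp(D)G_v$ is $G_v$ times a polynomial with positive leading coefficient. Therefore $Q\ge cG_v(x+1)$ and $|Z|\le CG_v(x-1)$ for large $x$, and (A.10) follows.

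We have $\varphi_{\eta,0}=(1-\eta)\varphi_{0,0}+\eta\varphi_{1,0}$. Since $Q$ is linear and $|Z|^2$ is convex in $h$, (A.10) makes the right-hand side of (A.9) positive on a half-line $[x_2,\infty)$ that does not depend on $\eta$. On $[0,x_2]$, continuity gives $W_k(\varphi_{\eta,0})>0$ for small $\eta$. Thus $W_1,\dots,W_k$ are all positive for $\varphi_{\eta,0}$ when $\eta$ is small.

*Step 3: Choice of the parameters.* Fix such an $\eta>0$. Now $c_1\cdots c_k\ne0$, so by Step 1 all $k$ determinants remain positive for small $\delta>0$. By Lemma A.1, $\varphi=\varphi_{\eta,\delta}$ is a $\mathrm{PF}_k$ density. The first bound in (5) follows from the last factor in (6).

For the second bound, choose $A$ with $(1+\epsilon)w(A)\ge1$. The bound is then automatic for $|\xi|\ge A$. All factors in (6) lie in $(0,1]$, and $w(\xi)\ge c_A\xi^2$ for $|\xi|\le A$. On that range, (4) gives

$$1-\hat\varphi(\xi)\le\big(\lambda_1^{-2}+C_A(v+\eta+\delta)\big)\,w(\xi),$$

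provided that $\lambda_1\ge1/2$. It suffices to choose $\lambda_1$ close to one, and then $v$, $\eta$, and $\delta$ small, in this order. □
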